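# Optimal tolerance functions for Pareto points of the multiobjective set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The multiobjective set covering problem (MOSCP) with $m$ items, positive costs and a fixed number $p$ of objectives has a Pareto set that can be represented in polynomial time within a factor $O(\ln m)$. Such a representation does not reveal which of its elements approximate a Pareto point. In this study, it is shown that approximating one Pareto point is harder than representing all of them, provided that P ≠ NP. For every $\epsilon>0$ and large $m$, a cover within the factor $(1+\epsilon)(\ln m)^p$ of some Pareto point can be computed in polynomial time, while the factor $(1-\epsilon)(\ln m)^p$ is unattainable, even for weak Pareto points. Representations in which every element approximates a Pareto point are examined under the same assumption. For two objectives, their best factor is $\Theta((\ln m)^3)$. For three or more objectives, no fixed power of $\ln m$ is attainable. If the ratio of the costs is at most $(\ln m)^\gamma$ for a fixed $\gamma\ge 4$, the best exponent of $\ln m$ is then of order $\log\gamma$.

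**Keywords** Approximation algorithm · Tolerance function · Representation · Hardness of approximation · Set covering · Efficient solution

## 1 Introduction

A multiobjective combinatorial optimization (MOCO) problem usually has too many Pareto points to list. When its single objective version is NP-hard, even one of them is hard to find. It is therefore natural to ask how closely a polynomial-time algorithm can approach the Pareto set and its elements. In this paper, the question is studied for the multiobjective set covering problem (MOSCP). In this problem, $m$ items have to be covered by sets from a given family, and each set has $p$ positive costs. We denote the ratio of the largest to the smallest cost by $C$.

For the single objective set covering problem (SOSCP) the answer is known. Chvátal [4] shows that the greedy algorithm has the factor $H=1+1/2+\dots+1/m\le 1+\ln m$. Feige [6] proves that $(1-\epsilon)\ln m$ is unattainable under a complexity assumption, which Moshkovitz [13] and Dinur and Steurer [5] weaken to P ≠ NP.

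Most methods designed for the MOSCP are heuristic [9,12] or exact [7]. Guarantees come from the theory of approximate Pareto sets developed by Papadimitriou and Yannakakis [17], which Vanderpooten et al. [19] extend by means of tolerance functions. Glaßer et al. [8] and Bazgan et al. [1] show how to approximate the Pareto set using weighted sums. For the MOSCP with fixed $p$, their methods return a list of covers such that each Pareto point is approximated by one of them within the factor $(p+\epsilon)H$. Chen et al. [3] round fractional covers with respect to many objectives at once. Büsing et al. [2] relate approximate Pareto sets to the approximation of scalarizing functions. These guarantees concern a whole list, given bounds on the objectives, or a scalar value. They do not say that a particular computed cover is close to a Pareto point in every objective.

Weerasena and Wiecek [20] pose exactly this problem. Their greedy algorithm returns one cover that approximates a weak Pareto point. Its factor depends on a weight vector and on the costs, and is at most $(1+\ln m)\lceil C\rceil$ for equal weights. They observe that the factor is far above the errors found in experiments. They also ask how weight vectors can be constructed so that the computed covers represent the whole Pareto set.

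In summary, two questions remain. What is the best tolerance for approximating one Pareto point? What is the best tolerance for a representation in which every element approximates a Pareto point? We call such a representation *faithful*. For fixed $p$, and assuming P ≠ NP for the lower bounds, we obtain the following answers.

1. The threshold for one Pareto point is $(\ln m)^p$, with leading constant one (Theorems 1 and 2). Each objective thus costs a further factor $\ln m$, although the whole Pareto set can be represented within $O(\ln m)$.
2. If $p\ge2$ and $C\le(\ln m)^\gamma$ for a fixed rational $\gamma>0$, the best factor for one Pareto point is $\Theta((\ln m)^{\min\{\gamma+1,p\}})$ (Theorem 3). Hence the order $C\ln m$ obtained in [20] is optimal when $\gamma\le p-1$.
3. The best factor of a faithful representation is $\Theta((\ln m)^3)$ for $p=2$. For $p\ge3$, no fixed power of $\ln m$ is attainable. If $C\le(\ln m)^\gamma$ for a fixed $\gamma\ge4$, the best exponent of $\ln m$ is then of order $\log\gamma$ (Theorems 4 and 5).

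To our knowledge, no lower bound beyond that for the SOSCP was known for either question.

The remaining sections are arranged as follows. The terminology and the results taken from the literature are given in Sect. 2. The approximation of one Pareto point is studied in Sect. 3, and faithful representations in Sect. 4. Open questions are collected in Sect. 5.

## 2 Problem formulation

An instance of the MOSCP consists of a set $E$ of $m$ items and a family $S_1,\dots,S_n$ of subsets of $E$, not necessarily distinct, whose union is $E$. Each $S_j$ has a vector $c_j=(c_j^1,\dots,c_j^p)$ of positive rational costs. A *cover* is a vector $x\in\{0,1\}^n$ such that the sets $S_j$ with $x_j=1$ have union $E$. With $X$ denoting the set of covers, the MOSCP is

$$\min\ z(x)=\sum_{j=1}^n c_jx_j\quad\text{subject to } x\in X. \tag{2.1}$$

The vectors $z(x)$, $x\in X$, are called *outcomes*. We write $c_{\min}$ and $c_{\max}$ for the smallest and largest of all the numbers $c_j^q$, so that $C=c_{\max}/c_{\min}$.

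### 2.1 Preliminaries and basic definitions

For vectors, $y\le y'$ and $y<y'$ mean that the respective inequality holds in every component. The vector of ones is $\mathbf 1$, and the $q$th unit vector is $\mathbf e_q$.

**Definition 1** An outcome $y$ is a *Pareto point* if no other outcome $y'$ satisfies $y'\le y$. It is a *weak Pareto point* if no outcome $y'$ satisfies $y'<y$.

As in [20], we use tolerance functions of the form $t(y)=\tau y$ and refer to $\tau$ as the *factor*. A cover $x$ *$\tau$-approximates* $y$ if $z(x)\le\tau y$.

**Definition 2** A cover is *(weakly) $\tau$-accurate* if it $\tau$-approximates some (weak) Pareto point.

**Definition 3** A set of covers is a *$\tau$-representation* if every Pareto point, and hence every outcome, is $\tau$-approximated by one of its elements. It is *(weakly) faithful* if all its elements are (weakly) $\tau$-accurate.

*Example 1* Let three sets, each equal to $E$, have the costs $(2,2)$, $(\delta,1)$ and $(1,\delta)$, where $0<\delta<1$. The first set minimizes $\max\{z_1,z_2\}$ within the factor 2. However, the only weak Pareto points are $(\delta,1)$ and $(1,\delta)$, so this set is weakly $\tau$-accurate only for $\tau\ge2/\delta$.

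The *point problem* with factor $\tau$ is to find a $\tau$-accurate cover. The *representation problem* with factor $\tau$ is to find a faithful $\tau$-representation. We call either problem *hard* if P = NP follows from a polynomial-time algorithm that solves its weak version for all sufficiently large $m$. Thus our algorithms refer to Pareto points, while our lower bounds allow weak Pareto points.

### 2.2 Results from the literature

#### 2.2.1 Weighted sums

For a positive rational vector $\lambda$, let $G(\lambda)$ be the cover computed by the greedy algorithm for the scalar costs $\lambda^Tc_j$.

**Proposition 1** [4] *The cover $G(\lambda)$ is computed in polynomial time, and $\lambda^Tz(G(\lambda))\le H\lambda^Tz(x)$ for all $x\in X$.*

#### 2.2.2 Hardness of approximation

A *label cover instance* consists of a bipartite graph, a set of labels $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of the left endpoint $a(e)$ to the label of the right endpoint. The *value* is the largest fraction of edges that a labeling can satisfy. The instance is *biregular* if the vertices on each side have equal degrees.

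**Proposition 2** [5,14] *A 3-SAT formula of size at most $N$ can be transformed, in time polynomial in $N$, into a biregular label cover instance with polynomially many labels. Its value is 1 if the formula is satisfiable, and at most $(\ln N)^{-3}$ otherwise.*

This is the construction behind [5, Corollary 1.4]. It applies a constant number of parallel repetitions to the biregular instances of [14], and repetition preserves biregularity. We also need two explicit constructions.

**Proposition 3** [15] *Fix an integer $D\ge2$. For a finite set $Z$ and an integer $\ell$, there is a family $F$ of at most $(D/(D-1))^\ell\,\ell^{O(\log\ell)}\log|Z|$ functions $Z\to\{1,\dots,D\}$ with the following property. If one value is forbidden at each of at most $\ell$ distinct elements of $Z$, then some $f\in F$ avoids all the forbidden values. The family can be constructed in time polynomial in $|Z|$ and in this bound.*

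**Proposition 4** [11] *Given nonempty sets $\Omega_1,\dots,\Omega_T$ with at most $M$ elements each and an integer $N$, one can construct in time polynomial in $MTN$ a set $\Omega^*\subseteq\prod_i\Omega_i$ that meets every product of subsets $B_i\subseteq\Omega_i$ with $\prod_i(|B_i|/|\Omega_i|)\ge2^T/N$.*

In [11] all $\Omega_i$ equal $\{1,\dots,M\}$ and the bound is $1/N$. The form above follows by reducing the $i$th coordinate modulo $|\Omega_i|$, since the preimage of $B_i$ has at least half the density of $B_i$.

## 3 Approximating one Pareto point

### 3.1 Algorithm

We measure the progress of the algorithm by the product $\Phi(x)=\prod_q z_q(x)$. The connection between products and weighted sums is classical in multiplicative programming [10]. Here it is used to improve any cover that is far from a Pareto point below it.

**Algorithm 1** Approximation of a Pareto point

1. *Input:* an instance of the MOSCP and a rational $\epsilon>0$.
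2. *Initialization:* set $\tau=(1+\epsilon)H^p$ and let $x$ be any cover.
3. For $q=1,\dots,p$, compute $x^q=G(\lambda)$, where $\lambda_q=\tau/z_q(x)$ and $\lambda_r=1/z_r(x)$ for $r\ne q$.
4. If $\Phi(x^q)\le\Phi(x)/(1+\epsilon)$ for some $q$, replace $x$ by $x^q$ and go to step 3.
5. *Return:* $x$.

**Lemma 1** *If an outcome $y\le z(x)$ has $\tau y_q\le z_q(x)$, then $\Phi(x^q)\le\Phi(x)/(1+\epsilon)$.*

*Proof* The weight vector defining $x^q$ satisfies $\lambda^Ty\le p$. By Proposition 1, $\lambda^Tz(x^q)\le pH$. The inequality of arithmetic and geometric means gives

$$\tau\,\frac{\Phi(x^q)}{\Phi(x)}=\prod_{r=1}^p\lambda_rz_r(x^q)\le H^p. \qquad\square$$

**Theorem 1** *Algorithm 1 returns a cover $x$ such that $z(x)\le(1+\epsilon)H^py$ for every Pareto point $y\le z(x)$. In particular, $x$ is $(1+\epsilon)H^p$-accurate. The running time is polynomial in the input size and $1/\epsilon$, even if $p$ is part of the input.*

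*Proof* The inequality follows from Lemma 1 and the stopping rule, and at least one Pareto point lies below $z(x)$. Since $c_{\min}^p\le\Phi\le(nc_{\max})^p$, the cover is replaced at most $p\ln(nC)/\ln(1+\epsilon)$ times. □

### 3.2 Combining set covering instances

For the lower bounds, we place several formulas in one instance. Each satisfiable formula will create cheap covers in its own region of the objective space. We must prevent cheap covers that mix sets belonging to different formulas, and we cannot afford to multiply the numbers of items. The following lemma achieves both. For one formula it is essentially the reduction of [6,13]. The additional step is to interleave the formulas by Proposition 4.

**Lemma 2** *For every $\epsilon>0$ there is an integer $\kappa$ such that the following holds for all large $N$, with $\rho=\kappa\lceil\ln N\rceil$ and $\eta=\exp(-\sqrt\rho)$. Given $T\le\rho^{1/3}$ formulas $\varphi_1,\dots,\varphi_T$ of size at most $N$, one can construct in time polynomial in $N$ a family of sets on $m$ items, where $\rho\le\ln m\le(1+\epsilon)\rho$. Each set has a tag in $\{1,\dots,T\}$ and a positive rational weight, the weights differ by a factor of at most 2, and:*

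*(a) if $\varphi_i$ is satisfiable, some cover of weight 1 uses only sets with tag $i$;*

*(b) in every cover of weight less than $\rho$, there is a tag $i$ with $\varphi_i$ satisfiable such that the selected sets with tag $i$ weigh more than $1-\eta$.*

*Proof* Fix $D$ with $2/(D-1)\le\epsilon/3$. Apply Proposition 2 to each formula. Taking disjoint copies of an instance does not change its value, so we may assume that the numbers $n_i$ of left vertices differ by a factor of at most 2.

A *test* for tag $i$ is a tuple $(g;e_1,\dots,e_D)$, where $g\in\{0,1\}$ and $e_1,\dots,e_D$ are edges of the $i$th instance, possibly repeated, with a common right endpoint. Let $\Omega_i$ be the set of these tests. By biregularity, each $a(e_d)$ in a uniformly random test is a uniformly random left vertex. Let $\Omega^*$ be given by Proposition 4. Let $F$ be given by Proposition 3 for $\ell=(D+1)\rho$ and the set $Z$ of pairs $(i,\sigma)$, where $\sigma$ is a label of the $i$th instance.

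The items are the pairs $(\omega,f)\in\Omega^*\times F$. For every tag $i$, left vertex $a$ and label $\sigma$ there is a set $S_{i,a,\sigma}$ with tag $i$ and weight $1/n_i$. Writing $\omega_i=(g;e_1,\dots,e_D)$, we put $(\omega,f)$ in $S_{i,a,\sigma}$ if

- $g=0$ and $a=a(e_1)$, or
- $g=1$ and, for some $d$, both $a=a(e_d)$ and $f(i,\pi_{e_d}(\sigma))=d$.

We have $|\Omega^*|\le N^{c}$, where $c$ depends on $D$ but not on $\kappa$. Choose $\kappa\ge3c/\epsilon$. Then

$$\ln(|\Omega^*||F|)\le\frac{c\rho}{\kappa}+\frac{D+1}{D-1}\rho+o(\rho)\le(1+\epsilon)\rho .$$

If necessary, duplicate items until $\ln m\ge\rho$.

To prove (a), take a labeling that satisfies all edges of the $i$th instance, and select $S_{i,a,\sigma}$ whenever $a$ has the label $\sigma$. The total weight is 1, and all items with $g=0$ in $\omega_i$ are covered. If $g=1$, let $\sigma'$ be the label of the common right endpoint and let $d=f(i,\sigma')$. The set selected at $a(e_d)$ covers the item.

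To prove (b), consider a cover of weight less than $\rho$. Let $w_i$ be the weight of its sets with tag $i$, and let $L_i(a)$ be the list of labels $\sigma$ for which $S_{i,a,\sigma}$ is selected. The average size of $L_i(a)$ is $w_i$. Suppose that $w_i\le1-\eta$ whenever $\varphi_i$ is satisfiable. For each $i$ we define a set $B_i\subseteq\Omega_i$ of density at least $\eta/2$.

**Case 1** The formula $\varphi_i$ is satisfiable. At least a fraction $\eta$ of the lists are empty. Let $B_i$ consist of the tests with $g=0$ and $L_i(a(e_1))=\emptyset$.

**Case 2** The formula $\varphi_i$ is not satisfiable. Let $B_i$ consist of the tests with $g=1$ for which

$$\sum_{d=1}^D|L_i(a(e_d))|\le(D+1)w_i \tag{3.1}$$

and the $D$ projected lists $\pi_{e_d}(L_i(a(e_d)))$ are pairwise disjoint. The sum in (3.1) has mean $Dw_i$. By Markov's inequality, (3.1) holds with probability at least $1/(D+1)$. When it holds, all $D$ lists have size at most $\ell$.

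For $d\ne d'$, let $\zeta$ be the probability that the lists at $e_d$ and $e_{d'}$ both have size at most $\ell$ and have intersecting projections. Label each left vertex randomly from its list. Independently, label each right vertex by projecting a random label from the list at a random incident edge. Where a list is empty, use any label. This labeling satisfies an expected fraction at least $\zeta/\ell^2$ of the edges, so $\zeta\le\ell^2(\ln N)^{-3}=o(1)$. Hence $B_i$ has density at least $\frac1{2(D+1)}-o(1)\ge\eta/2$.

Since $T\ln(4/\eta)=O(\rho^{5/6})=o(\ln N)$, we have $(\eta/2)^T\ge2^T/N$. Therefore some $\omega\in\Omega^*$ has $\omega_i\in B_i$ for all $i$.

For each tag $i$ of Case 2, each edge $e_d$ of $\omega_i$ and each $\sigma\in L_i(a(e_d))$, forbid the value $d$ at $(i,\pi_{e_d}(\sigma))$. By disjointness, no element of $Z$ receives two different forbidden values. By (3.1), at most $(D+1)\sum_iw_i<\ell$ elements receive one. Thus some $f\in F$ avoids all forbidden values. The item $(\omega,f)$ then belongs to no selected set in either case, which is a contradiction. □

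### 3.3 Obstructions

We next reduce the lower bounds to a geometric question. In the following definition, $U$ describes the outcomes that can be reached without satisfying any formula. Each $W$ describes a possible position of the Pareto set.

**Definition 4** Let $V$ be a finite set of positive rational vectors in $\mathbb R^p$, and let $U=\rho\operatorname{conv}V$. A set $W\subseteq V$ is *dominant* if for every $u\in U$ there is $v\in W$ with $v<u$. It *excludes* a vector $u$ at level $\tau$ if no $v\in W$ satisfies $u\le\tau v$. A family $\mathcal W$ of dominant subsets of $V$ is

1. a *point obstruction* of level $\tau$ if every $u\in U$ is excluded at level $\tau$ by some $W\in\mathcal W$;
2. a *representation obstruction* of level $\tau$ if $\mathbf 1\in V$, $V\in\mathcal W$, and every $u\in U$ with $u\le\tau\mathbf 1$ is excluded at level $\tau$ by some $W\in\mathcal W$.

Its *size* is $\sum_{W\in\mathcal W}|W|$. Its *spread* $\Gamma$ is the ratio of the largest to the smallest entry occurring in $V$.

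**Lemma 3** *Fix $p$, $s>0$ and $0<\theta'<\theta$. Suppose that for every large integer $\rho$ one can compute, in time polynomial in $\rho$, a point (representation) obstruction of a rational level $\tau_\rho\ge\theta\rho^s$ whose size and $\ln\Gamma$ are at most $\rho^{1/3}$. Then the point (representation) problem with factor $\theta'(\ln m)^s$ is hard on instances with $C\le m$. If $2\Gamma\le\rho^\gamma$, it is hard on instances with $C\le(\ln m)^\gamma$.*

*Proof* Choose $\epsilon>0$ with $\theta'(1+\epsilon)^{s+1}\le\theta$, and let $N,\rho,\eta$ be as in Lemma 2. Write $\mathcal W=\{W_1,\dots,W_K\}$, and let $\psi_1,\dots,\psi_K$ be formulas of size at most $N$. Apply Lemma 2 with one tag for each pair $(k,v)$ with $v\in W_k$, using $\psi_k$ as the formula of that tag. Give a set with tag $(k,v)$ and weight $w$ the cost vector $wv$. Then $C\le2\Gamma$, which implies the stated bounds on $C$. The factor $\tau=\theta'(\ln m)^s$ satisfies $(1+\epsilon)\tau\le\tau_\rho$. Moreover,

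$$\text{every cover } x \text{ of weight at least } \rho \text{ has } z(x)\ge u \text{ for some } u\in U. \tag{3.2}$$

We first locate the weak Pareto points when $\psi_k$ is the only satisfiable formula. By Lemma 2(a), all vectors of $W_k$ are outcomes. Let $z(x)$ be a weak Pareto point, and let $w$ be the weight of $x$. Since $W_k$ is dominant, (3.2) gives $w<\rho$. By Lemma 2(b), some tag $(k,v)$ has weight $w'>1-\eta$ in $x$. All vectors of $V$ lie between $v/\Gamma$ and $\Gamma v$, so

$$\bigl(w'+(w-w')/\Gamma\bigr)v\le z(x)\le\bigl(w'+\Gamma(w-w')\bigr)v .$$

The coefficient on the left is at most 1, since otherwise $v<z(x)$. Hence $w'\le1$ and $w-w'\le\Gamma\eta$. As $\Gamma^2\eta\le\exp(2\rho^{1/3}-\rho^{1/2})\le\epsilon$, we obtain $z(x)\le(1+\epsilon)v$. It follows that

$$W_k \text{ does not exclude, at level } \tau_\rho, \text{ the outcome of any weakly } \tau\text{-accurate cover.} \tag{3.3}$$

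Now let the formulas be arbitrary, and assume that the weak version of the problem has a polynomial-time algorithm. We describe a test that either establishes that some formula is satisfiable, or returns an index $k$ such that $\psi_k$ is not the only satisfiable formula.

If the constructed family has no cover, no formula is satisfiable and any index may be returned. Otherwise, run the algorithm. If it returns a cover of weight less than $\rho$, some formula is satisfiable by Lemma 2(b). In the remaining situation, (3.2) applies to all returned covers.

- For the point problem, some $W_k$ excludes the outcome of the returned cover at level $\tau_\rho$. By (3.3), we may return $k$.
- For the representation problem, the same argument applies if some returned cover has $z(x)\le\tau_\rho\mathbf 1$. If none does, then $\mathbf 1$ is not an outcome. The formula $\psi_k$ with $W_k=V$ is then not satisfiable, and we return this $k$.

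The test decides 3-SAT by a pruning argument known from the theory of selective sets [16,18]. Given a formula $\varphi$ of size $N$, maintain a list of formulas, initially containing only $\varphi$, that has a satisfiable member exactly when $\varphi$ is satisfiable. For each variable in turn, replace every member by the two formulas obtained by fixing that variable. While the list has more than $K$ members, apply the test to $K$ of them, and either accept $\varphi$ or delete the indicated member. Deletion preserves the property of the list, which never has more than $2K$ members. When all variables are fixed, evaluate the members. This takes polynomial time. □

### 3.4 The optimal tolerance

We can now prove the main result of this paper. The vectors of the obstruction correspond to ways of dividing a budget among the objectives. A satisfiable formula provides a small surplus for each objective, and the whole surplus can be spent on any one of them.

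**Theorem 2** *For every fixed $p\ge1$ and $0<\epsilon<1$, the point problem with factor $(1-\epsilon)(\ln m)^p$ is hard, even on instances with $C\le m$.*

*Proof* For a large integer $\rho$, define

$$k=\lceil\ln\rho\rceil^3,\quad M=k^2,\quad M'=\lfloor\rho^{-1/k}M\rfloor+p,\quad \Delta=M-M',\quad \mu=1+\frac{p\Delta}{M'} .$$

Then $\Delta/M'=(\ln\rho)/k+O((\ln\rho)^2/k^2)$. In particular, $\Delta>0$ and $k\ln\mu=p\ln\rho+o(1)$, that is,

$$\mu^k=(1+o(1))\rho^p. \tag{3.4}$$

Let $\mathcal B$ and $\mathcal B'$ be the sets of positive integer vectors in $\mathbb R^p$ whose components sum to $M$ and $M'$, respectively. Put $v(b)=(b_1^{-k},\dots,b_p^{-k})$ and $V=\{v(b):b\in\mathcal B\}$. For $h\in\mathcal B'$, let

$$W_h=\{v(b):\ b\in\mathcal B,\ b_q\ge\mu h_q\text{ for some }q\}.$$

Consider $u\in U=\rho\operatorname{conv}V$. The function $y\mapsto\sum_qy_q^{-1/k}$ is convex and equals $M$ on $V$. Therefore $\sum_qu_q^{-1/k}\le\rho^{-1/k}M$, and the integers $\lfloor u_q^{-1/k}\rfloor+1$ sum to at most $M'$. Increasing one of them if necessary, we obtain

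$$g\in\mathcal B'\quad\text{with}\quad v(g)<u. \tag{3.5}$$

For any $h\in\mathcal B'$ we have

$$\sum_q(g_q+\Delta)=M'+p\Delta=\mu\sum_qh_q .$$

Thus $g_q+\Delta\ge\mu h_q$ for some $q$. The vector $b=g+\Delta\mathbf e_q$ satisfies $v(b)\in W_h$ and $v(b)\le v(g)<u$. Hence every $W_h$ is dominant.

Now take $h=g$. Every $v(b)\in W_g$ has a component $q$ with $b_q\ge\mu g_q$. By (3.5), $\mu^kb_q^{-k}\le g_q^{-k}<u_q$. Hence $W_g$ excludes $u$ at level $\mu^k$.

The sets $W_h$ therefore form a point obstruction of level $\mu^k$. Its size is at most $M^{2p}$, and $\ln\Gamma\le k\ln M$. These quantities and the time needed for the construction are polynomial in $\ln\rho$. By (3.4), Lemma 3 applies with $s=p$, $\theta=1-\epsilon/2$ and $\theta'=1-\epsilon$. □

Since $H^p=(1+o(1))(\ln m)^p$ for fixed $p$, Theorems 1 and 2 determine the threshold together with its leading constant.

### 3.5 Dependence on the costs

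The remaining obstructions consist of powers of one number $\beta$. For $y\in\mathbb Z^p$ we write $\beta^y=(\beta^{y_1},\dots,\beta^{y_p})$, and for $Q\subseteq\mathbb Z^p$ we write $\beta^Q=\{\beta^y:y\in Q\}$. A subset $Q$ of a finite set $P\subset\mathbb Z^p$ is *absorbing* if for every $y\in P$ there is $y'\in Q$ with $y'\le y+\mathbf 1$.

**Lemma 4** *Let $\beta>1$ be an integer with $\beta|P|<\rho$, and let $V=\beta^P$.*

*(a) If $Q$ is absorbing, then $\beta^Q$ is dominant.*

*(b) Let $0\in P$ and let $s\ge2$ be an integer. Suppose that every $y\in P$ with $y\le(s-2)\mathbf 1$ has an absorbing set $Q_y$ such that*

$$\text{each } y'\in Q_y \text{ satisfies } y'_q\le y_q+1-s \text{ for some } q. \tag{3.6}$$

*Then $V$ and the sets $\beta^{Q_y}$ form a representation obstruction of level $\beta^s$.*

*Proof* A convex combination of the vectors of $V$ has a coefficient of at least $1/|P|$. Hence every $u\in U$ satisfies $u>\beta^{y+\mathbf 1}$ for some $y\in P$. This proves (a), and shows that $V$ is dominant. If also $u\le\beta^s\mathbf 1$, then $y\le(s-2)\mathbf 1$. For $y'\in Q_y$ and $q$ as in (3.6), we get $\beta^s\beta^{y'_q}\le\beta^{y_q+1}<u_q$. This proves (b). □

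**Theorem 3** *Fix $p\ge2$ and a rational $\gamma>0$, and let $s=\min\{\gamma+1,p\}$. On instances with $C\le(\ln m)^\gamma$, the point problem can be solved in polynomial time with factor $O((\ln m)^s)$. For some constant $\theta>0$, it is hard on these instances with factor $\theta(\ln m)^s$.*

*Proof* The greedy algorithm for unit costs selects at most $H$ times as many sets as any cover, so it $CH$-approximates every outcome. Together with Theorem 1, this gives the upper bound.

For the lower bound we may assume $\gamma\le p-1$. Let $P$ be the set of permutations of $(0,1,\dots,p-1)$, and let $Q_q=\{y\in P:y_q=0\}$. Each $Q_q$ is absorbing: given $y$, replace $y_q$ by 0 and add 1 to every component that was smaller than $y_q$. Put $\beta=\lfloor\rho^{\gamma/(p-1)}/(2\,p!)\rfloor$. By Lemma 4(a), the sets $\beta^{Q_q}$ are dominant.

The components of any $u\in U$ sum to $\rho(1+\beta+\dots+\beta^{p-1})$, so $u_q>\rho\beta^{p-1}/p$ for some $q$. Every vector of $\beta^{Q_q}$ has $q$th component 1. We thus have a point obstruction of level $\rho\beta^{p-1}/p=\Omega(\rho^{\gamma+1})$. Its size is constant and $2\Gamma=2\beta^{p-1}\le\rho^\gamma$. Lemma 3 completes the proof. □

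## 4 Faithful representations of the Pareto set

Throughout this section, $p\ge2$ is fixed.

### 4.1 Algorithm

The algorithm first computes an ordinary representation from a grid of weight vectors, as in [1,8]. It then keeps only those covers whose accuracy can be certified. The main task is to show that the kept covers still form a representation.

**Algorithm 2** Faithful representation

1. *Input:* an instance of the MOSCP. Set $\alpha=2pH$.
2. Compute $G(\lambda)$ for all $\lambda$ with components in $\{1/(2^ic_{\min}):i=0,1,\dots,\lceil\log_2(nC)\rceil\}$. Let $A$ be the set of their outcomes.
3. For $u\in A$, let $A(u)=\{a\in A:a\le\alpha u\}$, and let $\iota(u)$ be the componentwise minimum of $A(u)$.
4. For $s=1,2,\dots$, let $R_s=\{a\in A:a\le\alpha^{s-1}\iota(u)\text{ for some }u\in A\}$. Stop at the first $s$ such that for every $a^0\in A$ there is $a\in R_s$ with $a\le\alpha^{s-1}a^0$.
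5. *Return:* the computed covers with outcomes in $R_s$.

**Lemma 5** *If Algorithm 2 stops at $s$, it returns a faithful $\alpha^s$-representation.*

*Proof* For every outcome $y$, some $\lambda$ in step 2 has $1/2<\lambda_qy_q\le1$ for all $q$. Proposition 1 gives $\lambda^Tz(G(\lambda))\le pH$. Hence some $a^0\in A$ satisfies $a^0\le\alpha y$, and the stopping rule yields an $\alpha^s$-representation.

Let $a\in R_s$ with $a\le\alpha^{s-1}\iota(u)$. Choose a Pareto point $y\le u$, and $a^0\in A$ with $a^0\le\alpha y$. Then $a^0\in A(u)$, so $\iota(u)\le\alpha y$ and $a\le\alpha^sy$. □

**Theorem 4** *For fixed $p\ge2$, Algorithm 2 runs in polynomial time and returns a faithful $(2pH)^s$-representation with*

$$s\le1+\lceil p^2\ln(2+2\log_\alpha C)\rceil. \tag{4.1}$$

*For $p=2$ we also have $s\le3$, whatever the costs are.*

*Proof* The set $A$ has polynomial size, so by Lemma 5 it suffices to bound $s$. Let $n^*$ be the least number of sets in a cover. For a given $\lambda$, the scalar costs $\lambda^Tc_j$ differ by a factor of at most $C$, so $G(\lambda)$ has at most $HCn^*$ sets. All entries occurring in $A$ therefore lie between $n^*c_{\min}$ and $HC^2n^*c_{\min}$.

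We divide these entries by $n^*c_{\min}$ and take logarithms to the base $\alpha$, keeping the same notation. Now $A\subset[0,\Lambda]^p$ with $\Lambda=1+2\log_\alpha C$, and multiplication by $\alpha$ becomes addition of $\mathbf 1$.

Let $k=\lceil p^2\ln(\Lambda+1)\rceil$ and $a^0\in A$. Choose $q_0,\dots,q_{k-1}$ independently and uniformly from $\{1,\dots,p\}$. Set $u^0=a^0$, and let $u^{i+1}$ be an element of $A(u^i)$ with the smallest component $q_i$, ties being broken by a fixed rule. Since $u^{i+1}\le u^i+\mathbf 1$, we have $u^k\le a^0+k\mathbf 1$ and

$$u^k_{q_i}\le\iota_{q_i}(u^i)+k-1\quad\text{for } i=0,\dots,k-1. \tag{4.2}$$

To prove (4.1), it is enough to show that $u^k\in R_{k+1}$ with positive probability.

For an integer vector $g\in[0,\Lambda]^p$, define

$$I_i(g)=\{q:\ g_q>\iota_q(u^i)+k-1\}.$$

Let $\mathcal E_g$ be the event that, for every $i<k$, the set $I_i(g)$ is nonempty and does not contain $q_i$. For fixed $g$, the set $I_i(g)$ is determined by $q_0,\dots,q_{i-1}$. Hence $\mathcal E_g$ has probability at most $(1-1/p)^k$.

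Suppose that $u^k\notin R_{k+1}$, and let $g$ be obtained by rounding down the components of $u^k$. For every $i$, some $q$ satisfies $u^k_q>\iota_q(u^i)+k$, so $I_i(g)$ is nonempty. By (4.2), $q_i\notin I_i(g)$. Thus $\mathcal E_g$ occurs. Summing over all $g$,

$$\Pr[u^k\notin R_{k+1}]\le(\Lambda+1)^p(1-1/p)^k<1,$$

which proves (4.1).

Now let $p=2$. It suffices to consider $a^0$ that is minimal in $A$ for the componentwise order. Translate $A$ so that $a^0=(0,0)$. We need $a\in R_3$ with $a\le(2,2)$.

**Case 1** Suppose that $\iota_1(a^0)\ge-1$. Let $a\in A(a^0)$ have the smallest second component. Then $a\le(1,1)$ and $a\le\iota(a^0)+(2,2)$.

**Case 2** Suppose that $\iota_1(a^0)<-1$. Choose $u\in A(a^0)$ with $u_1<-1$. Every element of $A(u)$ has a negative first component. By the minimality of $a^0$, its second component is positive, so $\iota_2(u)>0$. Let $a\in A(u)$ have the smallest first component. Then $a\le(2,2)$ and $a\le\iota(u)+(2,2)$. □

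### 4.2 The optimal tolerance

We finally show that the exponent 3 cannot be reduced, and that the dependence on $C$ in (4.1) is necessary for $p\ge3$.

**Theorem 5**

*(a) For $p=2$ there is $\theta>0$ such that the representation problem with factor $\theta(\ln m)^3$ is hard, even if $C\le(\ln m)^6$.*

*(b) For all fixed integers $p\ge3$ and $s\ge2$ there is $\theta>0$ such that the representation problem with factor $\theta(\ln m)^s$ is hard, even if $C\le(\ln m)^{s2^{s-1}}$.*

*Proof* In each part we give a set $P$, independent of $\rho$, that satisfies the assumptions of Lemma 4(b). With $\beta=\lfloor\rho/(|P|+1)\rfloor$, this yields an obstruction of constant size and level $\Omega(\rho^s)$, to which Lemma 3 applies.

(a) Let $s=3$ and

$$P=\{(0,0),\,(-2,1),\,(1,-2),\,(-4,2),\,(2,-4)\}.$$

Only the first three points satisfy $y\le\mathbf 1$. The set $Q=\{(-2,1),(-4,2),(2,-4)\}$ is absorbing, because $(-2,1)\le(0,0)+\mathbf 1$ and $(2,-4)\le(1,-2)+\mathbf 1$. It satisfies (3.6) for $y=(0,0)$ and for $y=(1,-2)$. For $y=(-2,1)$, use the set obtained from $Q$ by exchanging the coordinates. Here $2\Gamma=2\beta^6\le\rho^6$.

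(b) It suffices to treat $p=3$, since further coordinates may repeat the first. For $i=1,\dots,s-1$, put $d_i=s2^{s-1-i}$, so that

$$d_i-\sum_{j>i}d_j=s. \tag{4.3}$$

For every word $\xi$ of length $|\xi|\le s-1$ over the alphabet $\{2,3\}$, let

$$y(\xi)=|\xi|\,\mathbf e_1-\sum_{i=1}^{|\xi|}d_i\,\mathbf e_{\xi_i},$$

and let $P$ be the set of these points. The empty word gives $0\in P$. If $y(\xi)\le(s-2)\mathbf 1$, then $|\xi|\le s-2$. For such a word, let $Q_{y(\xi)}$ consist of the points $y(\xi')$ for which $\xi'$ is not a prefix of $\xi$. We count $\xi$ and the empty word among the prefixes.

Every prefix $\xi''$ of $\xi$ has two extensions by one letter, and at least one of them, say $\xi'$, is not a prefix of $\xi$. Since $y(\xi')\le y(\xi'')+\mathbf 1$, the set $Q_{y(\xi)}$ is absorbing.

To verify (3.6), let $\xi'$ not be a prefix of $\xi$. Let $i-1$ be the length of their longest common prefix, and let $q=\xi'_i$. The word $\xi$ does not have the letter $q$ in position $i$. Hence (4.3) gives $y_q(\xi')\le y_q(\xi)-s$.

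The entries occurring in $P$ lie between $-s(2^{s-1}-1)$ and $s-1$. Therefore $2\Gamma\le\rho^{s2^{s-1}}$. □

**Corollary 1** *Fix $p\ge3$ and $\gamma\ge4$. On instances with $C\le(\ln m)^\gamma$, the representation problem can be solved in polynomial time with factor $O((\ln m)^{2+p^2\ln(2+2\gamma)})$, and it is hard with factor $(\ln m)^{\log_4\gamma}$.*

*Proof* Since $\alpha>\ln m$, we have $\log_\alpha C\le\gamma$, and Theorem 4 gives the first statement. For the second, apply Theorem 5(b) with $s=1+\lfloor\log_4\gamma\rfloor$. Then $s>\log_4\gamma$ and $s2^{s-1}\le4^{s-1}\le\gamma$. □

## 5 Discussion

For a fixed number of objectives, and unless P = NP, we have shown that $(\ln m)^p$ is the threshold for approximating a Pareto point of the MOSCP in polynomial time. A list that contains a much more accurate cover is easy to compute. The difficulty lies in deciding which cover of the list it is.

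The results also answer the question on representations raised in [20]. A geometric grid of weighted sums, followed by the filter of Algorithm 2, gives a faithful representation. For two objectives its factor is independent of the costs and optimal up to a constant. For three or more objectives, the exponent of $\ln m$ has to grow with the cost ratio, and the algorithm attains the right order of growth.

The analysis of Algorithm 1 uses only the guarantee for weighted sums and positive bounds on the objective values. It therefore applies to other minimization problems, with $H$ replaced by their single objective factor. For example, it gives the factor $(1+\epsilon)2^p$ for multiobjective vertex cover with positive costs. Our lower bounds rely on Lemma 2, and we do not know whether the $p$th power is necessary for that problem.

For the MOSCP, three quantities remain undetermined: the leading constant for faithful representations with two objectives, the dependence on $p$ of the exponent in Corollary 1, and the threshold for one Pareto point when $p$ grows with $m$.
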